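\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How a Population with Time-Varying Fertility Forgets Its Initial Age Structure: Exact Asymptotics in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies human population growth as an autonomous non-Markov queuing system with two types of applications. Fertility is bounded, vanishes above a fixed age and is bounded below on a fixed interval of ages. Otherwise it depends on time arbitrarily. Two populations are compared, each formed by $N$ independent founding groups, with equal reproductive values. We find the asymptotics, as $N\to\infty$ and $T\to\infty$ at any relative speed, of the total variation distance between their complete records of births and lifetimes after time $T$. It is the distance between two explicit finite-dimensional Gaussian laws. This is an exact stochastic form of the Coale--Lopez weak ergodic theorem. For a population of fixed initial size, we obtain a survival criterion and prove that finitely many martingale limits generate its tail $\sigma$-field.
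\end{abstract}

\section{Introduction}

A population forecast starts from a census and a scenario for fertility. It is natural to ask how long the census matters. For average numbers the answer is classical: two populations under the same changing rates acquire the same age structure. A real population, however, is random. It has forgotten its initial state only when no observation of its future can reveal that state.

We solve this problem for the queuing model of Nosova \cite{No}, with bounded fertility that vanishes above a fixed age and is bounded below on a fixed interval of ages. No stationarity, periodicity or continuity in time is assumed. Let $n(t)$ be the suitably normalized solution of the Lotka equation for the flow of births. Take two populations of $N$ independent founding groups with equal reproductive values. If $\int^\infty dt/n(t)=\infty$, Theorem~\ref{T1} shows that the total variation distance between their futures after time $T=T_N\to\infty$ is
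\[
\operatorname{erf}\sqrt{N I(T)/8}+o(1),
\]
where $I(T)$ is the value of a deterministic quadratic problem. If the integral converges, the formula contains one more Gaussian factor, of finite dimension, which is never forgotten. Theorem~\ref{T2} identifies all that a single population remembers for ever.

\section{Ergodic Theorems in Demography: A Review}

The weak ergodic theorem was conjectured by A. Coale and proved by A. Lopez \cite{Lo}; see the survey of J. Cohen \cite{Co}. Versions in continuous time are due to H. Inaba \cite{In} and to V. Bansaye, B. Cloez and P. Gabriel \cite{BCG}. These theorems concern mean values. Lemma~\ref{L1} below is a result of this known type.

For random populations with variable rates, D. Kendall \cite{Ke} found the extinction criterion for the birth and death process. G. Kersting \cite{Ker} treated Galton--Watson processes in a varying environment, and D. Dolgopyat et al.\ \cite{DHKP} treated finitely many types. H. Cohn and P. Jagers \cite{CJ} studied the growth of general branching processes in a varying environment.

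Gaussian asymptotics for a large initial population were proposed in \cite{No}, whose covariance formulas we do not use. Functional limit theorems on bounded time intervals are proved in \cite{FHJK,DP}. For constant rates and large times, the law of large numbers is due to O. Nerman \cite{Ne}, and the fluctuations are described in \cite{IKM,KKM}. Weak convergence of this kind does not bound the total variation distance from above.

The closest results on forgetting concern constant rates and finitely many types or dimensions. J. Lootgieter \cite{Loo} described the tail $\sigma$-field of the Galton--Watson chain. E. Mossel and Y. Peres \cite{MP} found the threshold at which the census of a regular tree forgets the root. G. Barrera and M. Jara \cite{BJ} obtained cutoff profiles for diffusions with small noise. To our knowledge, the distance has not been computed for an age-structured population with variable rates.

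Our method uses three known ideas: the Poisson embedding \cite{BM}, coupling by a change of measure \cite{ATW}, and the link between control with vanishing energy and Liouville theorems \cite{PZ}. The main new step is Lemma~\ref{L5}. The difference between two coupled populations produces noise of its own, and the lemma removes this noise at a small cost that does not grow with the horizon merely because the horizon is long.

\section{Stochastic Model with Continuous Time}

Applications of the first and second types are women and men. Their service times are finite lifetimes with survival functions $S_1,S_2$, where $S_i(0)=1$. A woman of age $x$ gives birth at time $t$ with intensity $b(x,t)$, and the child is a girl with probability $r\in(0,1)$. We take the upper limit of fertile age as the unit of time and assume throughout:

\medskip\noindent
\textbf{(A)} \emph{The function $b$ is measurable, $0\le b\le B$, and $b(x,t)=0$ for $x>1$. There are $0<x_1<x_2\le1$ and $b_0>0$ such that $S_1(x_2)>0$ and $b(x,t)\ge b_0$ for all $x\in[x_1,x_2]$ and all $t$.}
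\medskip

The initial population consists of $N$ independent copies of a \emph{founding group}. This is a random finite set of persons of given sexes and ages, whose residual lifetimes follow the life tables. Its size has a finite second moment, and it has children with positive probability. Examples are a fixed list of persons and a Poisson sample from an age pyramid.

Give each child the mark $z=(\text{sex},\text{lifetime})$, with law $\nu$. The \emph{record} $\Pi(ds,dz)$ is the point process of birth dates $s>0$ and marks. Put $k(s,z;t)=b(t-s,t)$ if $z$ is a woman whose lifetime exceeds $t-s>0$, and $k=0$ otherwise. Let $a(s,t)=\int k(s,z;t)\,\nu(dz)$.

Let $\mathcal F_t$ contain the founders, their lifetimes and the record up to $t$. Then $\Pi$ has intensity $\Lambda(s)\,ds\,\nu(dz)$, where
\begin{equation}\label{int}
\Lambda(s)=f_t(s)+\int_{(t,s)}k(u,z;s)\,\Pi(du,dz),\qquad s>t\ge0 .
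\end{equation}
The \emph{baseline} $f_t$ is the contribution of the women born by time $t$. It is bounded and supported on $(t,t+1]$. Given $\mathcal F_t$, the law $P_{t,f_t}$ of the record after $t$ depends only on $f_t$. We write $M=\Pi-\Lambda\,ds\,\nu(dz)$.

\begin{definition}
For two choices of the founding group, $V_N(T)$ is the total variation distance between the laws of the records on $(T,\infty)$.
\end{definition}

Objects of the second population carry a prime. The \emph{census} is the list of sexes and exact ages of all living persons. If lifetimes are bounded by $\omega$, the Markov property shows that the distance between the censuses at time $T\ge\omega$ lies between $V_N(T)$ and $V_N(T-\omega)$.

We use two standard facts \cite{Br,JS}.

\textbf{(G)} Let a marked point process $\tilde\Pi$ have intensity $\tilde\Lambda=\Lambda'+\Delta$. Suppose that $\Delta$ is predictable, bounded, zero outside a bounded interval, and $|\Delta|\le\Lambda'/2$. Then
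\[
L=\exp\Big\{\int\log(\Lambda'/\tilde\Lambda)\,d\tilde\Pi+\iint\Delta\,ds\,d\nu\Big\}
\]
has mean one, and under $L\cdot\Prob$ the intensity is $\Lambda'$. An intensity of the form \eqref{int} determines the law.

\textbf{(C)} Suppose that the jumps of a sequence of square-integrable vector martingales, started at zero, are bounded by numbers tending to zero. Suppose also that their terminal predictable brackets converge in probability to a constant matrix. Then their terminal values are asymptotically Gaussian with this covariance and asymptotically independent of the initial $\sigma$-field.

Positive constants $c,C$ depend only on the rates and the founding groups.

\section{Autonomous Queuing System with Time-Varying Fertility}

\subsection{A study of the mean values and additive martingales}

Let $a_j$ be the iterates of the kernel $a$, and put $m=\sum_{j\ge1}a_j$, so that $m(s,t)\le Be^{B(t-s)}$. Let $n$ be a positive constant on $[-1,0]$ and solve
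\begin{equation}\label{lotka}
n(t)=\int_{t-1}^t a(s,t)\,n(s)\,ds,\qquad t>0 .
\end{equation}

\begin{lemma}\label{L1}
We have $n(s)\le Cn(t)$ for $|s-t|\le1$. There are $\gamma>0$ and a function $h_0$ such that $c\le nh_0\le C$, $h_0(s)=\int a(s,u)h_0(u)\,du$, and
\[
|m(s,t)/n(t)-h_0(s)|\le Ce^{-\gamma(t-s)}/n(s),\qquad 0\le s<t .
\]
\end{lemma}

\begin{proof}
By (A), $a(s,t)\ge c$ for $t-s\in[x_1,x_2]$. The intervals $(jx_1,jx_2)$, $j\ge2$, cover a half-line. Hence there are $l\ge2$ and $j_0$ with $\sum_{j\le j_0}a_j(s,t)\ge c$ for $l\le t-s\le l+2$.

Let $y\ge0$ solve \eqref{lotka} for $t>t_0$, and let $t_1\ge t_0+l+1$. Iterating the equation gives $y\ge c\int_{t_1-l-1}^{t_1-l}y$ on $[t_1,t_1+1]$. Gronwall's inequality gives the opposite bound with a constant $C$. Thus $\sup y\le C\inf y$ on $[t_1,t_1+1]$. On a bounded interval $n$ lies between positive constants, so the first claim follows.

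Bounds on $y/n$ that hold on one unit interval persist afterwards. Apply the last inequality to $y-(\inf y/n)\,n$, with the infimum taken over such an interval. It shows that the oscillation of $y/n$ falls by a fixed factor in time $l+2$.

Now take $y=m(s,\cdot)$ and define $h_0(s)=\lim_t m(s,t)/n(t)$. The upper bounds follow from $m(s,t)\le C$ for $t\le s+1$. The lower bound follows from $m(s,t)\ge c$ for $l\le t-s\le l+2$. The equation for $h_0$ is the limit of $m(s,t)=a(s,t)+\int a(s,u)m(u,t)\,du$.
\end{proof}

Write $\hat h(s,z)=\int k(s,z;u)h(u)\,du$ and
\[
\kappa(u,z;s)=k(u,z;s)+\int k(u,z;u')\,m(u',s)\,du'.
\]
By Lemma~\ref{L1},
\begin{equation}\label{kappa}
\frac{\kappa(u,z;s)}{n(s)}=\hat h_0(u,z)+O\Big(\frac{e^{-\gamma(s-u)}}{n(u)}\Big),\qquad \kappa(u,z;s)\le C\frac{n(s)}{n(u)} .
\end{equation}
Solving \eqref{int} as a Volterra equation gives
\begin{equation}\label{rep}
\Lambda(s)=f_0(s)+\int_0^sf_0(u)m(u,s)\,du+\int_{(0,s)}\kappa(u,z;s)\,M(du,dz).
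\end{equation}

Put $\bar f_t=\E f_t/N$ and $y=\E\Lambda/N$. Then $y(s)/n(s)=\int\bar f_0h_0+O(e^{-\gamma s})$. The number $\int\bar f_0h_0>0$ is the \emph{reproductive value} of the founding group. We scale $n$ so that it equals one.

For $t+1\le T\le\infty$, let $H_{t,T}$ consist of the functions $h$ on $(t,T+1]$ that satisfy $h(s)=\int a(s,u)h(u)\,du$ for $s\le T$ and have finite \emph{energy}
\[
\En_{t,T}(h)=\int_t^{T+1}\!\!\int h^\sharp(s,z)^2\,\nu(dz)\,n(s)\,ds,\qquad
h^\sharp=\begin{cases}\hat h,&s\le T,\\ h,&s>T.\end{cases}
\]
The inequalities of Jensen and Cauchy--Schwarz give
\begin{equation}\label{en}
\int h^2n\le\En_{t,T}(h)\le C\int h^2n,\qquad n(s)\hat h(s,z)^2\le C\int_s^{s+1}h^2n .
\end{equation}
Thus $H_{t,T}$ is a Hilbert space. Its elements extend uniquely backwards to time $0$, and we identify them with their extensions. For finite $T$ they are arbitrary square-integrable functions on $(T,T+1]$. Set $H=H_{0,\infty}$ and
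\[
R(t,T)=\int_t^{T+2}\frac{ds}{n(s)},\qquad
\|\delta\|_{t,T}^2=\sup_{0\ne h\in H_{t,T}}\frac{(\int\delta h)^2}{\En_{t,T}(h)} ,
\]
where $\delta$ is supported on $(t,t+1]$ and an empty supremum is zero.

For $h\in H_{0,T}$ and $t\le T$, equation \eqref{int} gives the martingale
\begin{equation}\label{W}
W_t(h):=\int f_th=W_0(h)+\int_{(0,t]}\hat h\,dM .
\end{equation}
For $h\in H$ it converges almost surely and in $L^2$ to a limit $W(h)$, and $\E(W(h)-W_t(h))^2\le CN\En_{t,\infty}(h)$.

\begin{lemma}\label{L2}
The dimension $d$ of $H$ is finite, and $d=0$ if and only if $R(0,\infty)=\infty$. As $T\to\infty$, $\|\delta\|_{t,T}$ decreases to $\|\delta\|_{t,\infty}$.
\end{lemma}

\begin{proof}
For $h\in H$ and $u>s+1$, the equation for $h$ gives
\[
h(s)=\int_u^{u+1}h(u')\int_s^um(s,s')\,a(s',u')\,ds'\,du'.
\]
Hence $h(s)^2n(s)^2/n(u)\le C\int_u^{u+1}h^2n$. Integrating over $u$ shows that $h=0$ if $R(0,\infty)=\infty$.

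If $R(0,\infty)<\infty$, then $h_0\in H$ and $n\ge c$. Let $h_1,\dots,h_p\in H$ be linearly independent. The matrix $Q(t)=(\int_t^\infty h_ih_je^{-u}du)$ is positive definite, and $\det Q(t)=O(e^{-pt})$. On the other hand,
\[
-(\log\det Q)'(t)=\sup_h\frac{e^{-t}h(t)^2}{\int_t^\infty h^2e^{-u}du}\le C ,
\]
where $h$ ranges over the span. Therefore $p\le C$.

Restriction to a smaller $T$ does not increase the energy, which gives the monotonicity. Suppose that $h_T\in H_{t,T}$ have energy at most one and $T\to\infty$. A subsequence converges weakly in $L^2$ on bounded intervals, and then $\hat h_T$ converges pointwise and locally boundedly. The limit lies in $H$ and has energy at most one. This proves the last claim.
\end{proof}

\begin{lemma}\label{L3}
We have $\E(\Lambda(s)/N-y(s))^2\le Cn(s)^2(1+R(0,s))/N$. Moreover, there is $c_1>0$ with the following properties.

(a) If $t_N\to\infty$ and $R(0,T_N)=o(N)$, then $\Lambda\ge c_1Nn$ on $[t_N,T_N+1]$ with probability tending to one.

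(b) If $N=1$ and $R(0,\infty)<\infty$, then $\Lambda(s)/n(s)\to W(h_0)$ in $L^2$, and $\liminf\Lambda/n\ge c_1W(h_0)$ almost surely.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{kappa} and \eqref{rep}. The same formulas give $\Lambda(s)/n(s)=W_s(h_0)+\psi(s)$, where
\[
\E\psi(s)^2\le CN^2e^{-2\gamma s}+CN\int_0^se^{-2\gamma(s-u)}\frac{du}{n(u)} .
\]
Divide time into intervals $U_j$ of length $(x_2-x_1)/2$. Let $Z_j$ count the women born in $U_j$ who live beyond age $x_2$. For $s\ge1$ the interval $[s-x_2,s-x_1]$ contains some $U_j$, and then $\Lambda(s)\ge b_0Z_j$.

The ratio $Z_j/(rS_1(x_2)\int_{U_j}n)$ is a weighted average of $W_s(h_0)$ over $U_j$ plus an error $\psi_j$, with
\[
\E\psi_j^2\le C\int_{U_j}(\E\psi^2+N/n).
\]
The sum of these bounds over $U_j\subset[t-1,T+1]$ is at most $CN^2e^{-2\gamma t}+CNR(0,T)$. In case (a) this is $o(N^2)$, and Doob's inequality gives $\E\sup_{s\le T_N+1}(W_s(h_0)-N)^2=o(N^2)$. In case (b), $\E\psi(s)^2\to0$ and $\sum\E\psi_j^2<\infty$, so $\psi_j\to0$ almost surely.
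\end{proof}

\subsection{A study of the auxiliary controlled system}

Fix $t+1\le T<\infty$ and two bounded baselines $f,f'$ at time $t$. Put
\[
\delta=f'-f,\quad \Phi=\|\delta\|^2_{t,T},\quad \eta=\int\frac{|\delta|}{n},\quad R(s)=R(s,T),\quad g=\frac1{nR}=-\frac{R'}R .
\]
By Lemma~\ref{L1}, on $[t,T+1]$ we have $g\le C$, and $g(s)\le Cg(u)$ for $|s-u|\le1$. Also $g\ge c$ on $[T-1,T+1]$, and $\int_t^Tg\sqrt R\le2\sqrt{R(t)}$.

We first steer the mean of the difference to zero. Let $h\in H_{t,T}$ represent $\delta$, so that $\En_{t,T}(h,\varphi)=\int\delta\varphi$ for all $\varphi\in H_{t,T}$. Define the control $v=-nh^\sharp$ on $(t,T+1]$, and $v=0$ afterwards. It depends linearly on $\delta$, and $\iint v^2/n=\Phi$. Let $D$ solve
\begin{equation}\label{D}
D(s,z)=\delta(s)+v(s,z)+\int_t^s\!\!\int k(u,z';s)D(u,z')\,\nu(dz')\,du ,
\end{equation}
and put $\bar D=\int|D|\,d\nu/n$.

\begin{lemma}\label{L4}
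We have $D=0$ for $s>T$. Both $\int_t^Tg\bar D$ and $\sup|v|/n$ are at most $C(\eta+\sqrt{\Phi R(t)})$.
\end{lemma}

\begin{proof}
For $s>T$ the function $D$ does not depend on $z$. Multiply \eqref{D} by $\varphi^\sharp$, where $\varphi\in H_{t,T}$, and integrate. The terms with $\delta$ and $v$ cancel, and there remains
\[
\int_T^{T+1}D(u)\Big[\varphi(u)-\int_u^{T+1}a(u,s)\varphi(s)\,ds\Big]du=0 .
\]
The bracket is an arbitrary square-integrable function. So $D=0$ on $(T,T+1]$, and hence also later.

Let $F=\delta+v$ and $q=\int|F|\,d\nu/n$. Then $D(s,z)=F(s,z)+\int_t^s\!\int\kappa(u,z';s)F(u,z')\,\nu(dz')\,du$. Dividing by $n(s)$ and letting $s\to\infty$ gives $\iint\hat h_0F=0$. Therefore \eqref{kappa} yields
\[
\bar D(s)\le q(s)+C\int_s^{T+1}q+C\int_t^se^{-\gamma(s-u)}q(u)\,du .
\]
By Cauchy--Schwarz, $\int_s^{T+1}q\le\eta\mathbf 1_{\{s\le t+1\}}+\sqrt{\Phi R(s)}$. Multiplying by $g$ and integrating gives the first bound.

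For $s\le T$, \eqref{en} gives $|v|/n\le C\sqrt{\Phi/n}\le C\sqrt{\Phi R(t)}$. For $s>T$, \eqref{D} gives $|v|/n\le C\int_{T-1}^T\bar D\le C\int_t^Tg\bar D$.
\end{proof}

We now steer the random difference. Inequalities between intensities are understood for almost all times.

\begin{lemma}\label{L5}
There is a constant $\eps_0>0$ with the following property. Let $w>0$ and
\[
\eps:=\big(\eta+\sqrt{\Phi R(t)}+R(t)\big)/w\le\eps_0 .
\]
On one probability space there are a record $\Pi$ with law $P_{t,f}$, a record $\tilde\Pi$, a predictable process $Y$ and a stopping time $\tau\le T+1$ such that $\tilde\Pi$ has intensity $\Lambda'+\Delta$, where
\[
\Lambda'(s)=f'(s)+\int_{(t,s)}k(u,z;s)\,\tilde\Pi(du,dz),\qquad \Delta=(v-Y)\mathbf 1_{\{s\le\tau\}} ,
\]
and:

(i) on $(t,\tau]$ we have $\Lambda'\ge wn$ and $|\Delta|\le2\sqrt\eps\,wn\le wn/2$;

(ii) $\E\int_t^\tau Y^2/n\le C\eps w$;

(iii) outside an event of probability $C\sqrt\eps$, the inequality $\Lambda'\ge wn$ on $(t,T+1]$ implies that $\tau=T+1$ and $\tilde\Pi=\Pi$ on $(T,\infty)$.
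\end{lemma}

\begin{proof}
\emph{Construction.} Take a Poisson measure on $\{(s,z,x):s>t,\ x>0\}$ with intensity $ds\,\nu(dz)\,dx$. Each record consists of the points whose coordinate $x$ lies below its intensity. Put $\Gamma=\tilde\Pi-\Pi-D\,ds\,\nu(dz)$. Let $\theta(u,s)=R(s)/R(u)$ for $s\le T$, and $\theta(u,s)=0$ for $s>T$. Define
\begin{align*}
Z(s)&=\int_{(t,s)}\theta(u,s)\,k(u,z;s)\,\Gamma(du,dz),\\
Y(s)&=\int_{(t,s)}(1-\theta(u,s))\,k(u,z;s)\,\Gamma(du,dz).
\end{align*}
Let $\tau$ be the infimum of the $s$ such that $\Lambda'<wn$ or $|Y|>\sqrt\eps\,wn$ on a subset of $(t,s)$ of positive measure, truncated at $T+1$. The processes are constructed from one birth to the next. Their intensities grow at most linearly in the number of points, so these numbers have finite means on bounded intervals.

Lemma~\ref{L4} gives $|v|\le C\eps wn$, which proves (i) for small $\eps_0$. By \eqref{D},
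\begin{equation}\label{key}
\Lambda'+v-Y=\Lambda+D+Z .
\end{equation}
If $\tau=T+1$, the two intensities therefore agree on $(T,T+1]$. The records then agree on this interval, and by \eqref{int} they agree afterwards.

\emph{The noise of the difference.} By \eqref{key},
\[
M^\circ=\mathbf 1_{\{s\le\tau\}}\big(\Gamma-Z\,ds\,\nu(dz)\big)
\]
is a martingale measure whose bracket has density $\mathbf 1_{\{s\le\tau\}}|D+Z|$. Up to time $\tau\wedge T$, the function $Z/R$ solves the Volterra equation with kernel $a$ and forcing term $\int k\,R^{-1}dM^\circ$. Hence, for $s\le\tau$,
\[
Z(s)=Z^\circ(s):=\int_{(t,s)}\theta(u,s)\,\kappa(u,z;s)\,M^\circ(du,dz).
\]
Put $\zeta=\E(Z^\circ)^2/n^2$, $\mu=\bar D+\sqrt\zeta$ and $J=\int_t^Tg\mu<\infty$. The functions $\zeta$ and $\mu$ are zero outside $(t,T]$. The mean density of the bracket, integrated over marks, is at most $n\mu$. So \eqref{kappa} gives
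\begin{equation}\label{zeta}
\zeta(s)\le CR(s)^2\int_t^s\frac{g\mu}{R}\le CR(s)J .
\end{equation}
It follows that $J\le\int g\bar D+C\sqrt{JR(t)}$. By Lemma~\ref{L4}, $J\le C\eps w$.

\emph{The cost.} For $s-1\le u\le s\le T+1$ we have $0\le1-\theta(u,s)\le Cg(s)$. Substituting $\Gamma=M^\circ+Z\,ds\,\nu(dz)$ in the definition of $Y$, we obtain
\[
\E[Y(s)^2;\,s\le\tau]\le Cg(s)^2\int_{s-1}^s(n\mu+n^2\zeta).
\]
Thus $\E\int_t^\tau Y^2/n\le CJ+C\int_t^Tg\zeta/R$. Use the first inequality in \eqref{zeta} and change the order of integration. Since $\int_u^TgR\le R(u)$, the last integral is at most $CJ$. This proves (ii).

\emph{Early stopping.} Let $s_j=t+j$. Let $A_j$ be the number of points in $(s_j-1,s_j+1]\cap(t,\tau]$ that belong to only one record, plus $\int_{s_j-1}^{s_j+1}n\bar D$. Then $\E A_j\le Cn(s_j)\int_{s_j-1}^{s_j+1}\mu$.

Suppose that $\tau\in[s_j,s_j+1)$, $\tau<T+1$, and the stopping is caused by $Y$. Just after $\tau$ no new points have appeared, so $|Y|\le Cg(s_j)A_j$ there. Hence $g(s_j)A_j\ge c\sqrt\eps\,wn(s_j)$. By Markov's inequality, the sum over $j$ of the probabilities of these events is at most $CJ/(\sqrt\eps\,w)\le C\sqrt\eps$. This proves (iii).
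\end{proof}

Let $L$ be the density from (G). Under $L\cdot\Prob$ the record $\tilde\Pi$ has law $P_{t,f'}$. Since $x\log(x/x')-x+x'\le(x-x')^2/x'$, the relative entropy satisfies
\begin{equation}\label{KL}
\E\log(1/L)\le\E\iint\Delta^2/\Lambda'\le2\Phi/w+C\eps .
\end{equation}

\subsection{Determination of the memory by asymptotic analysis}

\subsubsection{The asymptotics of a large population}

Consider two founding groups with the same reproductive value, that is, with $y'(t)/y(t)\to1$. Put $\bar\delta_t=\bar f'_t-\bar f_t$ and
\[
I(T)=\|\bar\delta_0\|_{0,T}^2 .
\]
By \eqref{W}, $\int\bar\delta_0h=\int\bar\delta_th$ for $h\in H_{0,T}$ and $t\le T$. Taking $t=T$ gives
\begin{equation}\label{Ibound}
I(T)\le C\int_{T-1}^T\frac{(y'-y)^2}{n}\le Cn(T)e^{-2\gamma T}.
\end{equation}

Fix a basis $h_1,\dots,h_d$ of $H$. Let $\Sigma$ and $\Sigma'$ be the covariance matrices of $(W(h_i))_{i\le d}$ for one founding group of each kind. By \eqref{W},
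\[
\Sigma_{ij}=\operatorname{Cov}(W_0(h_i),W_0(h_j))+\iint\hat h_i\hat h_j\,y\,d\nu\,ds .
\]
Both matrices are positive definite, because a nonzero element of $H$ cannot vanish on a half-line.

\begin{definition}
The \emph{forgetting profile} is
\[
\Psi(\sigma)=\big\|\mathcal N(0,\Sigma)\otimes\mathcal N(0,1)-\mathcal N(0,\Sigma')\otimes\mathcal N(\sigma,1)\big\|_{TV},\qquad\Psi(\infty)=1 .
\]
\end{definition}

\begin{theorem}\label{T1}
Assume (A), and let the two founding groups have equal reproductive values. For every sequence $T_N\to\infty$,
\[
V_N(T_N)=\Psi\big(\sqrt{NI(T_N)}\big)+o(1).
\]
If $\int^\infty dt/n(t)=\infty$, then $d=0$ and $\Psi(\sigma)=\operatorname{erf}(\sigma/\sqrt8)$.
\end{theorem}

\begin{proof}
The last sentence follows from Lemma~\ref{L2}. Write $T=T_N$. Passing to subsequences, we may assume that $NI(T)\to\sigma^2\in[0,\infty]$. In Steps 1--5 we also assume that $R(0,T)=o(N)$.

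\emph{Step 1: linear statistics.} For $h\in H_{0,T}$ put
\[
X(h)=\int_{(T,T+1]}\Big(h(s)-\int_s^{T+1}k(s,z;u)h(u)\,du\Big)\Pi(ds,dz).
\]
This is a function of the record after $T$. By \eqref{int} and \eqref{W},
\begin{equation}\label{X}
X(h)=W_0(h)+\int_{(0,T+1]}h^\sharp\,dM .
\end{equation}
Its means in the two populations differ by $N\int\bar\delta_0h$, and its variances are at most $CN\En_{0,T}(h)$. If $\sigma=\infty$, Chebyshev's inequality for the maximizing $h$ gives $V_N(T)\to1$.

From now on $\sigma<\infty$. Then $I(T)\to0$, so $\int\bar\delta_th=0$ for all $h\in H$ and all $t$.

\emph{Step 2: the optimal statistic.} Fix $t$. Let $\varphi_N\in H_{t,T}$ have unit energy and satisfy $\int\bar\delta_t\varphi_N=\|\bar\delta_t\|_{t,T}$; take $\varphi_N=0$ if this norm vanishes. The function $\varphi_N$ is proportional to the element representing $\bar\delta_t$, so it is $\En_{t,T}$-orthogonal to $H$.

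As in Lemma~\ref{L2}, every weak limit point of $\varphi_N$ lies in $H$. It is also orthogonal to $H$, since $\En_{s,\infty}(h)\to0$ as $s\to\infty$ for $h\in H$. So it is zero, and the energy of $\varphi_N$ on each bounded interval tends to zero. When $\varphi_N\ne0$ we have
\[
\|\bar\delta_t\|_{t,T}^2/\En_{0,T}(\varphi_N)\le I(T)\le\|\bar\delta_t\|^2_{t,T}.
\]
Consequently $N\|\bar\delta_t\|^2_{t,T}\to\sigma^2$.

\emph{Step 3: the early fluctuations.} Keep $t$ fixed and large. Write $f_t=N\bar f_t+\sqrt N\xi$ and $f'_t=N\bar f'_t+\sqrt N\xi'$. By the central limit theorem, $(\int\xi h_i)_i$ and $(\int\xi'h_i)_i$ converge in law to $\mathcal N(0,\Sigma_t)$ and $\mathcal N(0,\Sigma'_t)$. Here $\Sigma_t\to\Sigma$ and $\Sigma'_t\to\Sigma'$ as $t\to\infty$. Let $\ell_t$ be the density of the second Gaussian law with respect to the first.

Take $G\sim\mathcal N(0,\Sigma_t)$ under a probability $\Prob$. By Skorokhod's representation, we can choose conditional laws of $f_t$ and $f'_t$ given $G$ so that:
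\begin{itemize}
\item $f_t$ has its true law under $\Prob$, and $f'_t$ has its true law under $\ell_t(G)\cdot\Prob$;
\item both vectors $(\int\xi h_i)_i$ and $(\int\xi'h_i)_i$ differ from $G$ by $o_\Prob(1)$.
\end{itemize}
We have used that the two Gaussian laws are equivalent. Thus $\|\xi'-\xi\|_{t,\infty}\to0$ in probability. If $d=0$, take $\ell_t=1$ and independent baselines.

The quadratic form $\|\xi\|_{t,T}^2-\|\xi\|_{t,\infty}^2$ is nonnegative, and its true expectation is the same as for one founding group. This expectation tends to zero by Lemma~\ref{L2} and dominated convergence. The same holds for $\xi'$. Hence
\begin{equation}\label{xi}
\|\xi'-\xi\|_{t,T}\to0,\qquad N^{-1/2}\int|\xi'-\xi|/n\to0\qquad\text{in probability.}
\end{equation}

Now let $t=t_N\to\infty$ so slowly that \eqref{xi} remains true, $N\|\bar\delta_t\|_{t,T}^2\to\sigma^2$, and the energy of $\varphi_N$ on $(0,t+1]$ tends to zero. Note that $\int|\bar\delta_t|/n\le Ce^{-\gamma t}\to0$.

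\emph{Step 4: the upper bound.} Apply Lemma~\ref{L5} conditionally on $(G,f_t,f'_t)$, with $w=c_1N$. If $\eps>\eps_0$, use no control. By Step 3, $\Phi/N\to\sigma^2$ and $\eps\to0$ in probability.

Under $\mathbb Q=\ell_t(G)L\cdot\Prob$, the pair $(f'_t,\tilde\Pi)$ has the law of the second population. By \eqref{KL}, and because $(\log L)^+\le L$, the variables $1/(\ell_t(G)L)$ are tight under $\Prob$. So events of vanishing $\mathbb Q$-probability have vanishing $\Prob$-probability. Lemmas~\ref{L3}(a) and \ref{L5}(iii) now show that, with probability tending to one, $\tau=T+1$ and $\tilde\Pi=\Pi$ after $T$.

Let $\bar v$ be the deterministic control for $N\bar\delta_t$. Then $\iint\bar v^2/(Nn)\to\sigma^2$. By linearity, \eqref{xi} and Lemma~\ref{L5}(ii),
\[
\iint_{s\le\tau}(\Delta-\bar v)^2/(Nn)\to0
\]
in probability. By the first bound of Lemma~\ref{L3},
\[
\iint\frac{\bar v^2}{Nn}\,\Big|\frac{\Lambda'}{Nn}-1\Big|\to0
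\]
in $\mathbb Q$-mean, and hence in $\Prob$-probability. Since $\Lambda'\ge c_1Nn$ up to time $\tau$, we obtain $\iint\Delta^2/\Lambda'\to\sigma^2$.

Put $x=\Delta/\tilde\Lambda$, which tends to zero uniformly by Lemma~\ref{L5}(i). We have
\[
\log L=\int\log(1-x)\,(d\tilde\Pi-\tilde\Lambda\,ds\,d\nu)+\iint\big(\log(1-x)+x\big)\tilde\Lambda\,ds\,d\nu .
\]
By (C), applied conditionally, $\log L$ converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$ and is asymptotically independent of $G$. So $\ell_t(G)L$ converges in law to the likelihood ratio of the two Gaussian measures that define $\Psi(\sigma)$. For any event $A$ of the record after $T$,
\[
\Prob(\Pi\in A)-\mathbb Q(\tilde\Pi\in A)\le\E\big(1-\ell_t(G)L\big)^++o(1)\to\Psi(\sigma).
\]

\emph{Step 5: the lower bound.} Consider the vector with coordinates
\[
N^{-1/2}\Big(X(h)-N\int\bar f_0h\Big),\qquad h=h_1,\dots,h_d,\varphi_N,
\]
omitting $\varphi_N$ if $\sigma=0$. We apply (C) to \eqref{X}, and the ordinary central limit theorem to $W_0$.

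The functions $h_i^\sharp$ are bounded, by \eqref{en} and because $n\ge c$ when $d>0$. For $s\le T$ we have $|\varphi_N^\sharp|\le C\sqrt{R(0,T)}=o(\sqrt N)$. For $s>T$ we have $|\varphi_N|=|\bar v|/(nN\|\bar\delta_t\|_{t,T})=o(\sqrt N)$ by Lemma~\ref{L4}. So the normalized jumps vanish.

By Lemma~\ref{L3}, $\Lambda/N$ may be replaced in the brackets by $y$ for the first population and by $y'$ for the second. The energy of $\varphi_N$ leaves every bounded interval, and $y/n,\,y'/n\to1$. Hence the variance of the last coordinate tends to one, and its covariances with the others tend to zero.

In the second population only the last mean is shifted, by $\sqrt N\|\bar\delta_t\|_{t,T}\to\sigma$. The two limit laws are thus those that define $\Psi(\sigma)$. Total variation is lower semicontinuous under weak convergence, so $\liminf V_N(T)\ge\Psi(\sigma)$.

\emph{Step 6: long horizons.} It remains to treat $R(0,T_N)\ge cN$. Then $R(0,\infty)=\infty$ and $d=0$, so $I(T)\to0$. Monotonicity and \eqref{Ibound} give $I(T)/n(s)\le Ce^{-2\gamma s}$ for $1\le s\le T+2$. Integrate this over $[s_0,T+2]$, and let first $T$ and then $s_0$ tend to infinity. We get $I(T)R(0,T)\to0$.

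We can therefore choose $T'_N\le T_N$, tending to infinity, with $R(0,T'_N)=o(N)$ and $NI(T'_N)\to0$. Both $V_N$ and $I$ are nonincreasing, so both sides of the asserted formula tend to $\Psi(0)=0$.
\end{proof}

If the reproductive values differ, the statistic $X(h_0)$ gives $V_N(T_N)\to1$ whenever $R(0,T_N)=o(N)$. If they agree and the population grows so that $d>0$, a trace of the initial pyramid remains whenever $\Sigma\ne\Sigma'$.

For constant fertility the forgetting is abrupt. Let $\mathcal L(\lambda)=r\int_0^1e^{-\lambda x}S_1(x)b(x)\,dx$. Let $\alpha$ be the real root of $\mathcal L=1$, and let $\rho$ be the largest real part of the other roots.

\begin{corollary}
In Theorem~\ref{T1}, let $b$ not depend on $t$, and let $\rho<\alpha/2$, which always holds if $\alpha\le0$. Suppose that the roots with real part $\rho$ are simple, and that the Laplace transform of $\bar\delta_0$ is nonzero at some such root. Put $T_N=\log N/(\alpha-2\rho)+s_N$, with $T_N\to\infty$. Then $V_N(T_N)\to1$ if $s_N\to-\infty$, and $V_N(T_N)\to\Psi(0)$ if $s_N\to+\infty$. For $\alpha\le0$ we have $\Psi(0)=0$.
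\end{corollary}

\begin{proof}
Here $n\asymp e^{\alpha t}$, and it suffices to show that $I(T)\asymp e^{-(\alpha-2\rho)T}$. For the lower bound, test with the real and imaginary parts of $e^{-\lambda t}$, where $\lambda$ is the given root.

The transform of $y'-y$ is that of $\bar\delta_0$ divided by $1-\mathcal L$. It has no pole at $\alpha$, because the reproductive values agree. By the Riemann--Lebesgue lemma, each right half-plane contains finitely many roots. After subtracting the simple poles with real part $\rho$, we obtain a function in the Hardy space $H^2$ of a half-plane $\operatorname{Re}\lambda>\rho'$ with $\rho'<\rho$. The Paley--Wiener theorem gives $\int_{T-1}^T(y'-y)^2\le Ce^{2\rho T}$, and \eqref{Ibound} gives the upper bound.
\end{proof}

\subsubsection{The asymptotics of a large time}

The same coupling describes one population of fixed initial size. Its tail $\sigma$-field consists of the events determined, for every $T$, by the record after $T$.

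\begin{theorem}\label{T2}
Assume (A) and let $N=1$.

(a) The population survives with positive probability if and only if $\int^\infty dt/n(t)<\infty$. In that case survival coincides almost surely with $\{W(h_0)>0\}$.

(b) Up to null sets, the tail $\sigma$-field is generated by $W(h_1),\dots,W(h_d)$.
\end{theorem}

\begin{proof}
(a) Write $R_s=R(s,\infty)$. Let $p(s)$ be the probability that the line of a child born at $s$ is infinite, and put $Kp(s)=\int a(s,u)p(u)\,du$. By Jensen's inequality $p\le1-e^{-Kp}$, so $Kp\ge p+p^2/2$. For $t\ge1$ define
\[
U(t)=\int_{t-1}^tn(s)\int_t^\infty a(s,u)p(u)\,du\,ds .
\]
By \eqref{lotka}, $U'=n(Kp-p)$ and $U(t)\le\int_t^{t+1}np\le Cn(t)$. Hence $U(t+1)\ge U(t)+cU(t)^2/n(t)$. If $U(t)>0$, this gives $1/U(t)-1/U(t+1)\ge c/n(t)$. Summing, we get $U(t)\le C/R_t$.

Gronwall's inequality for $p\le Kp$ gives $\int_{t-1}^tp\le CU(t)/n(t)$. Therefore
\[
p(s)\le B\int_s^{s+1}p\le C/(n(s)R_s).
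\]
In particular, extinction is certain if $R_0=\infty$.

Let $R_0<\infty$. The martingale limit $W(h_0)$ of the line of a child born at $s$ has mean $h_0(s)$. By \eqref{W} and Lemma~\ref{L1}, its second moment is at most $CR_s/n(s)$. So it is positive with probability $p_0(s)\ge c/(n(s)R_s)\ge cp(s)$.

Given $\mathcal F_t$, the probabilities of extinction and of $\{W(h_0)=0\}$ are $\exp(-\int f_tp)$ and $\exp(-\int f_tp_0)$. When the second tends to one, so does the first. By L\'evy's zero--one law, $W(h_0)=0$ implies extinction. The converse is clear, and $\E W(h_0)=1$.

(b) By (a) we may assume $R_0<\infty$. The vector $W=(W(h_i))_i$ is measurable with respect to the tail $\sigma$-field. Let $A$ be a tail event, and take two copies of the population that are conditionally independent given $W$. If $A$ is not determined by $W$, then $\Prob(\Pi\in A,\ \Pi'\notin A)>0$.

When $W(h_0)=0$, both records are eventually empty and so agree about $A$. By Lemma~\ref{L3}(b), there is therefore $w>0$ such that
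\[
\Omega_0=\{\Pi\in A,\ \Pi'\notin A,\ \liminf\Lambda'/n>w\}
\]
has positive probability. Let $A_t$ be the event that the inequality $\Lambda'\ge wn$ fails on $(t,\infty)$. These events decrease in $t$. By L\'evy's law for each copy, almost surely on $\Omega_0$,
\[
P_{t,f_t}(A)\to1,\qquad P_{t,f'_t}(A\cup A_t)\to0 .
\]

Put $\delta=f'_t-f_t$. Since the copies have the same $W$, for $h\in H$ we have
\[
\int\delta h=(W'_t(h)-W(h))-(W_t(h)-W(h)).
\]
Summing the squares over an $\En_{t,\infty}$-orthonormal basis gives $\E\|\delta\|^2_{t,\infty}\le Cd$.

Next, for $t\ge1$ we have $f_t(u)=\int_{t-1}^ta(s,u)\Lambda(s)\,ds+\int_{(t-1,t]}k\,dM$. The last term has variance $O(n(t))=o(n(t)^2)$. By Lemma~\ref{L3}(b), $\eta=\int|\delta|/n\to0$ in probability. Also $R_t\to0$.

Thus there are a constant $K_0$ and, for all large $t$, baselines $f,f'$ with
\[
\|f'-f\|^2_{t,\infty}<K_0,\qquad \eta\to0,\qquad P_{t,f}(A)\to1,\qquad P_{t,f'}(A\cup A_t)\to0 .
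\]
By Lemma~\ref{L2}, choose $T$ with $\Phi<K_0$. Then $\eps\to0$, and Lemma~\ref{L5}(iii) gives $\Prob(\tilde\Pi\in A\cup A_t)\to1$. But the entropy inequality and \eqref{KL} give
\[
\Prob(\tilde\Pi\in A\cup A_t)\,\log\frac1{P_{t,f'}(A\cup A_t)}\le\frac{2K_0}w+C\eps+\log2 .
\]
The left side tends to infinity, which is a contradiction.
\end{proof}

\section{Conclusion}

The article gives an exact stochastic form of the weak ergodic theorem for the autonomous queuing system under condition (A). For large populations with equal reproductive values, at most $d+1$ linear statistics distinguish the initial states asymptotically as well as the complete future record does. The duration of this memory is found from one quadratic problem, built from the survival and fertility functions. For a single population, all that remains in the infinite future is a finite vector of martingale limits.

The proofs use the Poisson character of births during a woman's life and the bounded fertile age. They give no rate for the error in Theorem~\ref{T1}. Models in which fertility depends on previous births, on marriage or on population size require further work.

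\end{document}
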